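# On finite alphabets, stratified rectangles attain the optimal exponents in every deviation event

Claude

*Autonomous unpublished manuscript*

## Abstract

A deviation event for a pair of samples requires their joint empirical measure to lie in a given set. A rectangle inside it is a pair of events, one for each sample, that together force it. This paper identifies the largest rectangles, to exponential order, in every deviation event on two fixed finite alphabets. For each $\varepsilon>0$ and all large $n$, any rectangle can be replaced by one that only prescribes the types of the two samples on a bounded number of strata. Each side loses at most a factor $e^{\varepsilon n}$ in probability, and no new joint type appears. The event may be nonconvex, arithmetic, or the complement of a single type.

A single-letter formula follows for rectangles whose joint types approach a closed set. For a closed convex set, a second formula covers sides with prescribed conditioned marginals. The replacement also gives the sharp exponent in the two-family forbidden-intersection theorem of Frankl and Rödl. It shows that the supremum of the measure of a subset of $S^{n-1}$ without orthogonal pairs is $2^{-n/2+o(n)}$.

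## 1 Introduction

The exponent of an event $A$ for $n$ independent draws from $P$ is a sum of two terms. If $\mu_A$ is the conditioned law and $\omega_{A,i}$ are its marginals, then

$$
-\log P^{\otimes n}(A)=\underbrace{\sum_{i=1}^n D(\omega_{A,i}\|P)}_{\text{rate}}+\underbrace{D\Big(\mu_A\,\Big\|\,\bigotimes_i\omega_{A,i}\Big)}_{\text{dependence }\mathrm{TC}(A)}. \tag{1}
$$

The identity goes back to Csiszár [6]. Balsubramani [4] shows how the geometry of a deviation event divides the exponent between the terms. A face has no dependence, while a sufficiently symmetric event has no rate.

This paper asks what dependence can achieve when there are two events. Let $A\subseteq\mathcal X^n$ and $B\subseteq\mathcal Y^n$, and require the joint type of every pair in $A\times B$ to lie in a set $\mathcal A$. How probable can $A$ and $B$ be?

Different sets $\mathcal A$ give different classical problems. A half-space gives concentration of measure, whose exponents are known [10, 13, 18]. A single type gives the biclique problem for type graphs, solved by linear algebra [19]. The complement of a single type gives the forbidden-intersection problem. There Frankl and Rödl [8] proved an exponential loss without determining it. Each problem has natural candidates whose exponent is almost all rate, such as Hamming spheres. The difficulty is to exclude competitors, such as codes, whose exponent is largely dependence.

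Theorem 3.1 shows that on finite alphabets such competitors never do better at exponential order. It replaces any rectangle by a product of type classes over a bounded number of strata. Every joint type of the new rectangle occurs exactly in the old one, so the theorem needs no hypothesis on $\mathcal A$.

The proof cuts the coordinates into random blocks. Given the earlier blocks, a typical block has little total correlation, and the qualitative Frankl–Rödl theorem applies inside it. The main step joins the blocks by reading $A$ from left to right and $B$ from right to left. Each join costs only a polynomial factor. This turns the qualitative theorem into one with sharp exponents.

Section 3 states the theorem and two formulas for the exponents. Section 4 treats forbidden intersections and sets without orthogonal pairs. Section 5 compares with earlier work, and Appendix A contains the proofs.

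## 2 Setup

### 2.1 Rectangles and their joint types

The alphabets $\mathcal X,\mathcal Y$ have at most $K$ letters each, where $K\ge2$. The populations $P$ on $\mathcal X$ and $Q$ on $\mathcal Y$ have full support. Logarithms are natural, $H$ is entropy, and $h$ is binary entropy. The *density* of $C\subseteq S$ is $|C|/|S|$.

For words $x,y$ of equal length, the *count matrix* $N(x,y)$ has entries $\#\{i:x_i=a,\ y_i=b\}$. Divided by the length, it is their *joint type*. Write $N(A,B)$ for the set of count matrices of pairs in $A\times B$, and $N(x,B)$ when $A=\{x\}$. The rectangle $A\times B$ lies in the deviation event of $\mathcal A$ when $N(A,B)/n\subseteq\mathcal A$.

### 2.2 Stratified rectangles

A *type class* is the set of all words with given letter counts. A *box* is a product of type classes over a partition of the coordinates, whose parts are its *strata*. A *stratified rectangle* $A^*\times B^*$ consists of two boxes over the same partition.

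Let $\Pi(u,v)$ be the set of nonnegative integer matrices with row sums $u$ and column sums $v$. If stratum $j$ has size $n_j$ and types $p_j,q_j$, then

$$
N(A^*,B^*)=\sum_j\Pi(n_jp_j,n_jq_j), \tag{2}
$$

where the sum is a Minkowski sum.

### 2.3 Profiles

A *profile* is a random pair $(p,q)$ of distributions on $\mathcal X$ and $\mathcal Y$. Its *span* $\Sigma(p,q)$ is the compact convex set of joint distributions with support function

$$
c\longmapsto\mathbb E\max\{\langle c,\kappa\rangle:\kappa\text{ couples }p\text{ and }q\}.
$$

For a finitely supported profile, the span consists of all averages of couplings of $p$ and $q$. The maximum is continuous in $(p,q)$. Hence weak convergence of profiles implies Hausdorff convergence of spans.

The profile of a stratified rectangle equals $(p_j,q_j)$ with probability $n_j/n$. With $k$ strata, the method of types gives $|A^*|\le e^{n\mathbb EH(p)}$ and

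$$
-\log P^{\otimes n}(A^*)=n\,\mathbb ED(p\|P)+\mathrm{TC}(A^*),\qquad 0\le\mathrm{TC}(A^*)\le kK\log(n+1). \tag{3}
$$

The same holds for $B^*$. The joint types of the rectangle lie in its span and are $2kK^2/n$-dense there in $\ell_1$. To see this, round a scaled coupling down in each stratum and complete it to the required margins.

## 3 Results on finite alphabets

### 3.1 Every rectangle can be stratified

**Theorem 3.1 (Stratification).** *For every $K$ and $\varepsilon>0$ there are $k$ and $n_0$ with the following property. Let $n\ge n_0$, and let $A\subseteq\mathcal X^n$ and $B\subseteq\mathcal Y^n$ be nonempty. Then there are a word $x\in A$ and a stratified rectangle $A^*\times B^*$ with at most $k$ strata such that*

$$
N(A^*,B^*)\subseteq N(x,B)\subseteq N(A,B),
$$

$$
P^{\otimes n}(A^*)\ge e^{-\varepsilon n}P^{\otimes n}(A),\qquad Q^{\otimes n}(B^*)\ge e^{-\varepsilon n}Q^{\otimes n}(B).
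$$

Every deviation event that contains $A\times B$ therefore contains $A^*\times B^*$. The event may depend on $n$, and it may impose congruences on the counts. Uniform $P$ and $Q$ give the same statement for cardinalities.

By (3), the new sides have dependence $O(\log n)$, whatever the dependence of the old ones. They need not be subsets of the old sides. A good error-correcting code, for example, contains no box with more than one word.

### 3.2 The exponents of a closed set

Let $\mathcal A$ be a nonempty closed set of joint distributions. Call $(e_1,e_2)$ *attainable* if there are rectangles $A_n\times B_n$ whose joint types all lie within $o(1)$ of $\mathcal A$, with

$$
P^{\otimes n}(A_n)\ge e^{-ne_1-o(n)},\qquad Q^{\otimes n}(B_n)\ge e^{-ne_2-o(n)}.
$$

**Corollary 3.2 (Exponent region).** *The pair $(e_1,e_2)$ is attainable if and only if some profile satisfies*

$$
\Sigma(p,q)\subseteq\mathcal A,\qquad \mathbb ED(p\|P)\le e_1,\qquad \mathbb ED(q\|Q)\le e_2. \tag{4}
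$$

A span is convex. The region of any closed set is thus the union of the regions of its closed convex subsets. A rectangle gains nothing at exponential order by spreading its joint types over several separated modes.

### 3.3 Prescribed marginals

Call $(e_1,e_2)$ *attainable with marginals $(\omega,\omega')$* if the rectangles can also be chosen with

$$
\frac1n\sum_i\big(\|\omega_{A_n,i}-\omega\|_1+\|\omega_{B_n,i}-\omega'\|_1\big)\to0.
$$

The choice $(\omega,\omega')=(P,Q)$ asks that both rates in (1) be $o(n)$.

**Theorem 3.3 (Prescribed marginals).** *Let $\mathcal A$ be closed and convex. Then $(e_1,e_2)$ is attainable with marginals $(\omega,\omega')$ if and only if (4) holds for a profile of the following form. Given some random variable $W$, the distributions $p$ and $q$ are independent, with $\mathbb E[p\mid W]=\omega$ and $\mathbb E[q\mid W]=\omega'$.*

On a half-space, this gives the exact concentration exponents for events with prescribed marginals, under any additive cost.

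Convexity is needed here. For fair signs, let $A=B$ consist of the two constant words, and let $\mathcal A$ consist of the four point masses. The marginals are uniform. Every profile of the stated form has $\omega\otimes\omega'$ in its span, and that distribution is outside $\mathcal A$.

## 4 Classical problems as special cases

On two letters, (2) shows that the intersection sizes of a stratified rectangle form an interval of integers. Avoiding one value therefore costs as much, to exponential order, as staying on one side of it.

**Corollary 4.1 (Forbidden intersections).** *Let $1\le t\le n/2$ and $\alpha=t/n$. Among families $A,B$ of subsets of $[n]$ with $|a\cap b|\ne t$ for all $a\in A$ and $b\in B$,*

$$
\max|A||B|=\exp\Big(n\max\Big\{\log2+h(\alpha),\ 2h\Big(\frac{1-\alpha}2\Big)\Big\}+o(n)\Big),
$$

*uniformly in $t$. If $t\le n/4$, the largest single family in which no two members meet in exactly $t$ points has size $\exp\big(nh(\frac{1-\alpha}2)+o(n)\big)$.*

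For Erdős's case $t=\lfloor n/4\rfloor$, the answer is $(1.9378\ldots+o(1))^n$. The bound in [8] is $1.99^n$.

Larger alphabets reach the sphere. Witsenhausen [17] asked how large a subset of $S^{n-1}$ without orthogonal pairs can be. Kalai's double cap conjecture [11] proposes two opposite open caps of angular radius $\pi/4$. The next result confirms the exponent that the conjecture predicts. It does not identify the exact maximizer.

**Corollary 4.2 (Orthogonal pairs).** *For every $\varepsilon>0$ and all large $n$, there is a finite $V\subseteq S^{n-1}$ in which every subset without orthogonal pairs has density at most $2^{-n/2}e^{\varepsilon n}$. Consequently:*

1. *the supremum of the normalized measure of a measurable subset of $S^{n-1}$ without orthogonal pairs is $2^{-n/2+o(n)}$;*
2. *the chromatic number of the unit-distance graph of $\mathbb R^n$ is at least $(\sqrt2-o(1))^n$.*

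## 5 Relation to existing results

**Rectangles in particular events.** Concentration exponents for half-spaces come from Harper's theorem [10] and Marton's coupling [13]. Yu [18] treats general Polish spaces. Yu, Anantharam and Chen [19] determine the biclique region of a single type. That case corresponds in (4) to profiles where, almost surely, $p$ or $q$ is a point mass. Constant distances and modular restrictions on two families are studied in [1, 16]. Theorem 3.1 covers all these constraints on finite alphabets, though only to exponential order.

**Forbidden intersections.** The Frankl–Rödl theorem [8] is an input to the proof. Its constants do not affect the resulting exponents. The polynomial method of Frankl and Wilson [9] gives one-family bounds under prime-power conditions, and some of them are sharp. For the chromatic number of $\mathbb R^n$ it gives the base $1.207\ldots$. Raigorodskii [15] raised this to $1.239\ldots$, the strongest earlier bound known to the author.

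**Sources of the method.** Conditioning on random coordinates to reduce total correlation is standard [3, 14]. The trees of Lemma A.4 are relatives of the inherently typical subsets of [2]. The averaging in Lemma A.2 resembles the dependent random choice in [12]. Reading the two sides in opposite orders was suggested by the time reversal in Courtade, Fathi and Mikulincer's proof of the symmetrized Talagrand inequality [5]. The coupling used for Theorem 3.3 is a discrete analogue of theirs, and no novelty is claimed for the coupling itself.

**Conditions on more words.** Unique-sum pairs [20] and recovering pairs [21] are defined by conditions on four words. They are not defined by containment in a deviation event for two samples, and the results here do not determine their exponents.

## Appendix A. Proofs

Two published results are used.

**Frankl–Rödl theorem on intersection patterns** ([8, Theorem 1.15]; see also [12]). *For every $K$ and $\beta>0$ there are $\gamma>0$ and $\ell_0$ as follows. Let $M$ be an integer matrix with at most $K$ rows and columns, total $\ell\ge\ell_0$, and all entries at least $\beta\ell$. Let $C$ and $D$ have density at least $e^{-\gamma\ell}$ in the type classes given by the row sums and column sums of $M$. Then $M\in N(C,D)$.*

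The case of one row or one column is trivial.

**Fathi's inequality** ([7, Theorem 1.1], in dimension one). *If $\mu,\nu$ have finite second moments, $\mu$ is centered and $G$ is the standard Gaussian law, then $W_2(\mu,\nu)^2\le2D(\mu\|G)+2D(\nu\|G)$.*

The second result is needed only for Corollary 4.2.

### A.1 Lemmas for Theorem 3.1

A *template* with $k$ entries is a list $\tau=((u_j,v_j))_{j\le k}$ of pairs of count vectors, where $u_j$ and $v_j$ have the same total $|u_j|$. Zero entries are allowed. Put

$$
N(\tau)=\sum_j\Pi(u_j,v_j),\qquad s_1(\tau)=\prod_j\binom{|u_j|}{u_j},\qquad s_2(\tau)=\prod_j\binom{|v_j|}{v_j}.
$$

A template describes a stratified rectangle with count matrices $N(\tau)$ and side cardinalities $s_1(\tau),s_2(\tau)$. Three facts will be used.

- Concatenating templates adds the sets $N(\tau)$ and multiplies the sizes.
- At most $(n+1)^{2Kk}$ templates with $k$ entries have total length at most $n$.
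- Any single count matrix $M$ has a template with $K^2$ entries, $N(\tau)=\{M\}$ and $s_1=s_2=1$.

Fix $\Gamma\ge1$, and let $S\subseteq\mathcal X^I$ and $T\subseteq\mathcal Y^I$ be nonempty. Call $(S,T)$ *$(k,\lambda)$-good* if the following holds. Whenever $C\subseteq S$ and $D\subseteq T$ have densities $a,b>0$, there are $x\in C$ and a template $\tau$ with $k$ entries such that

$$
N(\tau)\subseteq N(x,D),\qquad s_1(\tau)\ge\theta|S|,\qquad s_2(\tau)\ge\theta|T|,\qquad\text{where }\theta=e^{-\lambda}(ab)^\Gamma. \tag{5}
$$

**Lemma A.1 (Type classes).** *For every $\varepsilon>0$ there are $\Gamma\ge1$ and $c$, depending only on $K$ and $\varepsilon$, such that any two type classes of length $\ell$ form a $(K^2+1,\varepsilon\ell+c)$-good pair.*

*Proof.* Put $\psi(z)=h(z)+z\log K$. For $z\le1/2$, there are at most $e^{\psi(z)\ell}$ ways to choose at most $z\ell$ positions and letters on them. Choose $0<\eta\le1/(4K)$ with $(2K+1)\psi(K\eta)\le\varepsilon$. Take $\gamma$ from the Frankl–Rödl theorem with $\beta=\eta/(2K)$. Let $\ell_1$ be large in terms of these constants, and set

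$$
\Gamma=\max\{1,\,4\gamma^{-1}\log K\},\qquad c=\ell_1\log K+K\log4.
$$

If $\ell<\ell_1$ or $ab\le e^{-\gamma\ell/4}$, then $\theta\le K^{-\ell}$. The template of the single matrix $N(x,y)$, for any $(x,y)\in C\times D$, then satisfies (5). Assume from now on that $\ell\ge\ell_1$ and $a,b>e^{-\gamma\ell/4}$.

*Removing rare letters.* Suppose a set is divided into at most $R$ parts, and $C$ is a subset of it. The parts where $C$ has less than half its overall density contain at most half of $C$. So some part retains at least half the density and at least $|C|/(2R)$ elements of $C$. Call such a part *selected*.

Suppose a letter occurs in the type of $S$ a positive number of times less than $\eta\ell$. Divide $S$ according to the set $F$ of positions of that letter, and pass to a selected part. This fixes $F$. Divide $T$ according to the restriction to $F$, and pass to a selected part for $D$. Both words are now frozen on $F$, and both parts are type classes on the remaining positions. Treat a rare letter of $T$ symmetrically, and repeat.

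Each round removes a letter from one support and adds none, so there are at most $2K$ rounds. We end with type classes $S',T'$ on a set $J$ of at least $\ell/2$ positions. Their count vectors $u,v$ have all nonzero entries at least $\eta\ell$. The remaining sets $C'\subseteq S'$ and $D'\subseteq T'$ have densities at least $4^{-K}e^{-\gamma\ell/4}$, and

$$
|C'|\ge4^{-K}e^{-2K\psi(\eta)\ell}|C|,\qquad |D'|\ge4^{-K}e^{-2K\psi(\eta)\ell}|D|. \tag{6}
$$

Joined to the frozen words, they are subsets of $C$ and $D$.

*Realizing a template.* Let $M_0$ equal $\lfloor\eta\ell/K\rfloor$ on $\operatorname{supp}u\times\operatorname{supp}v$ and zero elsewhere. Subtract its margins from $u,v$ to obtain nonnegative vectors $u',v'$. Every $M\in M_0+\Pi(u',v')$ has margins $u,v$, and its entries on the product of the supports are at least $\beta|J|$.

The density of $D'$ is at least $e^{-\gamma|J|}$. By the Frankl–Rödl theorem, for each such $M$ the set of $x'\in S'$ with $M\notin N(x',D')$ has density below $e^{-\gamma|J|}\le e^{-\gamma\ell/2}$. There are at most $(\ell+1)^{K^2}$ matrices $M$, and

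$$
(\ell+1)^{K^2}e^{-\gamma\ell/2}<4^{-K}e^{-\gamma\ell/4}.
$$

Hence one $x'\in C'$ realizes all of them. Let $x\in C$ be $x'$ joined to its frozen word.

Let $M_1$ be the count matrix of the two frozen words. Let $\tau$ consist of $(u',v')$ and the template of the single matrix $M_0+M_1$. Then $N(\tau)\subseteq N(x,D)$.

Every word of $S'$ arises from a word with counts $u'$ by inserting at most $K\eta\ell$ letters. With (6), this gives

$$
s_1(\tau)\ge e^{-\psi(K\eta)\ell}|S'|\ge4^{-K}e^{-\varepsilon\ell}a|S|\ge\theta|S|.
$$

The bound on $s_2(\tau)$ is the same. ∎

**Lemma A.2 (Joining in opposite orders).** *Let $I=I_1\sqcup I_2$ with $|I|\le n$. With subscripts denoting restrictions to $I_1$ and $I_2$, let*

$$
S=\{(x_1,x_2):x_1\in S_1,\ x_2\in S_2(x_1)\},\qquad T=\{(y_1,y_2):y_2\in T_2,\ y_1\in T_1(y_2)\},
$$

*where $|S_2(x_1)|$ and $|T_1(y_2)|$ are constant. Suppose every $(S_1,T_1(y_2))$ is $(k_1,\lambda_1)$-good and every $(S_2(x_1),T_2)$ is $(k_2,\lambda_2)$-good. Then $(S,T)$ is $(k_1+k_2,\ \lambda_1+\lambda_2+\Gamma\log Z)$-good, where*

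$$
Z=4(1+n\log K)^2(n+1)^{2Kk_1}.
$$

*Proof.* Put $L=1+n\log K$ and $R=(n+1)^{2Kk_1}$. Let $C\subseteq S$ and $D\subseteq T$ have densities $a,b>0$. Write $C(x_1)$ and $D(y_2)$ for their fibers.

For numbers $f_1\ge\dots\ge f_J\ge0$, we have $\sum_jf_j\le(1+\log J)\max_jjf_j$. Apply this to the fiber densities. It gives a set $C_1\subseteq S_1$ of density $a_1$ whose fibers all have density at least $a_2$, with $a_1a_2\ge a/L$. It also gives $D_2\subseteq T_2$ of density $b_2$ whose fibers all have density at least $b_1$, with $b_1b_2\ge b/L$.

Put $\theta_1=e^{-\lambda_1}(a_1b_1/2)^\Gamma$. Call $x_1\in C_1$ *suitable* for $y_2\in D_2$ if some template $\tau_1$ with $k_1$ entries satisfies

$$
N(\tau_1)\subseteq N(x_1,D(y_2)),\qquad s_1(\tau_1)\ge\theta_1|S_1|,\qquad s_2(\tau_1)\ge\theta_1|T_1(y_2)|.
$$

For each $y_2\in D_2$, more than half of $C_1$ is suitable. Otherwise the unsuitable words have density at least $a_1/2$. Goodness, applied to them and to $D(y_2)$, would then produce a suitable word among them.

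By averaging, some $x_1\in C_1$ is suitable for at least half of $D_2$. Fix it. There are at most $R$ templates, so one $\tau_1$ serves every $y_2$ in a set $D_2'\subseteq D_2$ of density at least $b_2/(2R)$ in $T_2$.

Apply goodness of $(S_2(x_1),T_2)$ to $C(x_1)$ and $D_2'$. It gives $x_2\in C(x_1)$ and a template $\tau_2$ with $k_2$ entries and $N(\tau_2)\subseteq N(x_2,D_2')$. Its sizes are at least $\theta_2|S_2(x_1)|$ and $\theta_2|T_2|$, where $\theta_2=e^{-\lambda_2}(a_2b_2/(2R))^\Gamma$.

Let $x=(x_1,x_2)\in C$, and take any $M_1\in N(\tau_1)$ and $M_2\in N(\tau_2)$. First choose $y_2\in D_2'$ with $N(x_2,y_2)=M_2$. Then choose $y_1\in D(y_2)$ with $N(x_1,y_1)=M_1$. This shows $M_1+M_2\in N(x,D)$. The concatenation of $\tau_1$ and $\tau_2$ therefore satisfies (5), because

$$
\theta_1\theta_2\ge e^{-\lambda_1-\lambda_2}\big(ab/(4L^2R)\big)^\Gamma.\qquad∎
$$

Joining does not change the exponent $\Gamma$. This allows the number of blocks to be chosen after $\Gamma$.

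Partition $[n]$ into blocks $I_1,\dots,I_m$. A *forward tree* is a set of the form

$$
\{x:\ x_{I_j}\in S_j(x_{I_1},\dots,x_{I_{j-1}})\text{ for all }j\},
$$

where each $S_j(\cdot)$ is a box with at most $r$ strata and its size depends only on $j$. The strata may depend on the prefix. A *backward tree* is defined in the same way with the blocks in reverse order.

**Lemma A.3 (Trees).** *Take $\varepsilon$ and $\Gamma$ from Lemma A.1. A forward tree and a backward tree on the same $m$ blocks form an $\big(mr^2(K^2+1),\ \varepsilon n+O(\log n)\big)$-good pair. The implied constant depends only on $K,\varepsilon,m,r$.*

*Proof.* First take two boxes of length $\ell\le n$ over a common partition with at most $r^2$ strata. Apply Lemma A.1 on each stratum, and join the strata by Lemma A.2 with constant fibers. The pair is $(r^2(K^2+1),\varepsilon\ell+O(\log n))$-good.

Next take boxes $S,T$ over different partitions, each with at most $r$ strata. Each is a union of at most $R=(n+1)^{Kr^2}$ boxes over the common refinement. Given $C\subseteq S$ of density $a$, choose a refined box $\tilde S$ with $|C\cap\tilde S|\ge|C|/R$. The density $\tilde a$ of $C\cap\tilde S$ in $\tilde S$ satisfies

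$$
\tilde a\ge a/R,\qquad \tilde a^{\Gamma}|\tilde S|=\tilde a^{\Gamma-1}|C\cap\tilde S|\ge(a/R)^\Gamma|S|.
$$

Do the same for $D\subseteq T$. The first case then shows that $(S,T)$ is good, with $\lambda$ increased by $2\Gamma\log R=O(\log n)$.

Finally, induct on the number of blocks, splitting off $I_1$. In the notation of Lemma A.2, $S_1$ and $T_1(y_2)$ are boxes. The sets $S_2(x_1)$ and $T_2$ are a forward and a backward tree on the remaining blocks. The fiber sizes are constant, so that lemma applies. ∎

**Lemma A.4 (Small total correlation in blocks).** *For every $K$ and $\delta>0$ there are $m,r$ such that the following holds for all large $n$. For any nonempty $A\subseteq\mathcal X^n$ and $B\subseteq\mathcal Y^n$, there are a forward tree $S$ and a backward tree $T$ on the same $m$ blocks with*

$$
|A\cap S|\ge e^{-\delta n}\max\{|A|,|S|\},\qquad |B\cap T|\ge e^{-\delta n}\max\{|B|,|T|\}.
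$$

*Proof.* Take $m\ge16\delta^{-1}\log K$. Order the coordinates uniformly at random, and cut the order into $m$ nonempty consecutive blocks of fixed sizes at most $2n/m$. Let $X$ be uniform on $A$, and put

$$
\Delta_A=\sum_j\sum_{i\in I_j}H(X_i\mid X_{I_1},\dots,X_{I_{j-1}})-\log|A|.
$$

This is the sum of the conditional total correlations of the blocks, so it is nonnegative.

Let $g(t)$ be the conditional entropy of the coordinate in position $t+1$ given the first $t$, averaged over the order. Then $g$ is nonincreasing with values in $[0,\log K]$, and $\sum_{t<n}g(t)=\log|A|$. Let $t_j$ coordinates precede block $j$, with $t_{m+1}=n$. By symmetry of the random order and telescoping,

$$
\mathbb E\Delta_A=\sum_j\sum_{t=t_j}^{t_{j+1}-1}\big(g(t_j)-g(t)\big)\le\frac{2n}m\log K.
$$

Define $\Delta_B$ with the blocks reversed. It satisfies the same bound. Fix an order with $\Delta_A+\Delta_B\le\delta n/4$. We construct $S$; the construction of $T$ is symmetric.

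Choose a set of at most $r=r(K,\delta)$ distributions such that every $p$ has a representative $\hat p\ge e^{-\delta/4}p$ in it. Rounding up on a fine grid and normalizing gives such a set. For $x\in A$ and $i\in I_j$, label $i$ by the representative $\hat p_{i,x}$ of the law of $X_i$, given that $X$ agrees with $x$ on the earlier blocks. Put

$$
\Phi(x)=-\sum_i\log\hat p_{i,x}(x_i)\ge0.
$$

Then $\mathbb E\Phi(X)\le\log|A|+\delta n/2$. By Markov's inequality, a fraction at least $1/(1+\mathbb E\Phi)$ of $A$ satisfies $\Phi\le\mathbb E\Phi+1$.

The *signature* of $x$ records, for each block, label and letter, the number of coordinates carrying them. There are at most $(n+1)^{mrK}$ signatures, and the signature determines $\Phi$. Hence some $A'\subseteq A$ with $|A'|\ge n^{-O(1)}|A|$ has a common signature and a common value $\Phi_0\le\log|A|+\delta n/2+1$.

For a prefix of a word of $A'$, let $S_j(\cdot)$ be the box whose strata are the label classes in $I_j$, with letter counts given by the signature. For each $j$ these boxes have equal size. For any other prefix, use any one of them. The resulting forward tree $S$ contains $A'$.

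A type class with counts $u$ has at most $\prod_a\hat p(a)^{-u(a)}$ elements, for any distribution $\hat p$. Multiplying over blocks and labels gives $|S|\le e^{\Phi_0}\le e^{\delta n/2+1}|A|$. The claim follows for large $n$. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 3.1.* Replace $A$ by its most probable intersection with a type class, and do the same for $B$. Each probability falls by a factor of at most $(n+1)^K$.

Take $\Gamma$ from Lemma A.1, and apply Lemma A.4 with $\delta=\varepsilon/\Gamma$. The sets $A\cap S$ and $B\cap T$ have densities at least $e^{-\delta n}$ in $S$ and $T$. Also $|S|\ge e^{-\delta n}|A|$ and $|T|\ge e^{-\delta n}|B|$.

Lemma A.3 gives $x\in A$ and a template with $k=mr^2(K^2+1)$ entries such that $N(\tau)\subseteq N(x,B)$ and

$$
s_1(\tau)\ge e^{-\varepsilon n-O(\log n)-2\Gamma\delta n}|S|\ge e^{-4\varepsilon n-O(\log n)}|A|.
$$

The same bound relates $s_2(\tau)$ to $|B|$.

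Let $A^*\times B^*$ realize $\tau$. All matrices in $N(x,B)$ have the same margins. So $A^*$ lies in the type class of $A$, and $B^*$ lies in that of $B$. The product measures are constant on type classes, so the bounds on cardinalities are also bounds on probabilities. For large $n$ the total loss is at most $e^{5\varepsilon n}$. Replace $\varepsilon$ by $\varepsilon/5$. ∎

*Proof of Corollary 3.2.* Suppose $(e_1,e_2)$ is attainable, and fix $\varepsilon>0$. Stratify each $A_n\times B_n$ by Theorem 3.1. By Section 2.3, the resulting spans lie within $o(1)$ of $\mathcal A$. By (3), the two expected divergences are at most $e_1+\varepsilon+o(1)$ and $e_2+\varepsilon+o(1)$. Take a weak subsequential limit of the profiles as $n\to\infty$, and another as $\varepsilon\to0$. Spans and expected divergences are continuous, so the limit satisfies (4).

Conversely, approximate a profile satisfying (4) by a finitely supported one. Round its weights and distributions to obtain stratified rectangles for all large $n$. Their joint types lie in their spans, and (3) gives their exponents. Let the approximation improve slowly with $n$. ∎

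*Proof of Theorem 3.3.* We first prove necessity. For a rectangle $A\times B$, let $p_i(x_{<i})$ be the law of coordinate $i$ under $\mu_A$ given the earlier coordinates. Let $q_i(y_{>i})$ be its law under $\mu_B$ given the later ones. Define both arbitrarily on null conditions.

Fix a function $c$ on $\mathcal X\times\mathcal Y$. For each $(p,q)$, let $\kappa_{p,q}$ be a coupling that maximizes $\langle c,\kappa\rangle$. Put

$$
\pi(x,y)=\prod_{i=1}^n\kappa_{p_i(x_{<i}),\,q_i(y_{>i})}(x_i,y_i).
$$

Sum successively over $y_1,y_2,\dots,y_n$. At each step the variable occurs in only one remaining factor, and the result is $\mu_A(x)$. Summing instead over $x_n,\dots,x_1$ gives $\mu_B(y)$. Thus $\pi$ is a probability measure on $A\times B$. Summing only over $y_1,\dots,y_{i-1}$ and $x_n,\dots,x_{i+1}$ leaves

$$
\mu_A(x_{<i})\;\kappa_{p_i(x_{<i}),\,q_i(y_{>i})}(x_i,y_i)\;\mu_B(y_{>i}). \tag{7}
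$$

Let $W$ be uniform on $[n]$, and let $X\sim\mu_A$ and $Y\sim\mu_B$ be independent of each other and of $W$. Consider the profile $(p,q)=(p_W(X_{<W}),q_W(Y_{>W}))$, which does not depend on $c$. By (7), the support function of its span at $c$ equals $\mathbb E_\pi\langle c,N(x,y)/n\rangle$. Since $c$ was arbitrary, the span lies in the convex hull of $N(A,B)/n$.

Given $W$, the distributions $p,q$ are independent with means $\omega_{A,W}$ and $\omega_{B,W}$. The chain rule gives $n\,\mathbb ED(p\|P)=-\log P^{\otimes n}(A)$, and likewise for $B$.

Apply this to $A_n\times B_n$. By convexity of $\mathcal A$, the spans lie within $o(1)$ of $\mathcal A$. Identify $W$ with the pair of conditional laws of $p$ and $q$, a point of a compact metric space. A weak subsequential limit of the law of $W$ has all the required properties.

For sufficiency, approximate the given profile by one in which $W$ takes finitely many values. We may also assume that, given $W=w$, the distributions $p$ and $q$ are independent and uniform on lists $(p_{w,u})_{u\in\mathbb Z_s}$ and $(q_{w,v})_{v\in\mathbb Z_s}$. The averages of the lists are close to $\omega$ and $\omega'$.

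Use strata $(w,u,v)$ of size $\lfloor n\Pr(W=w)/s^2\rfloor$. Round the listed distributions to types, and freeze the $O(1)$ leftover coordinates. Let $A$ be the union, over $g\in\mathbb Z_s$, of the boxes with type $p_{w,u+g}$ on stratum $(w,u,v)$. Define $B$ in the same way with types $q_{w,v+g}$.

Every pair of these boxes has the same profile, which tends to the chosen one. This controls the joint types and, by (3), the exponents.

For each $w$, the coordinate symmetries of $A$ act transitively on the coordinates with first index $w$. All words of $A$ have the same type there, namely $s^{-1}\sum_up_{w,u}$. That type is therefore the marginal at each of those coordinates. The same argument applies to $B$. Let the approximation improve slowly with $n$. ∎

### A.3 Proofs for Section 4

*Proof of Corollary 4.1.* For the lower bounds, take $A=2^{[n]}$ and $B=\{b:|b|<t\}$, or take $A=B=\{a:|a|>(n+t)/2\}$.

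For the upper bound, stratify by Theorem 3.1, and identify a binary distribution with its mass at $1$. By (2), the intersection sizes are all the integers between $n\,\mathbb E(p+q-1)_+$ and $n\,\mathbb E\min(p,q)$. Since $t$ is not among them, one of two cases holds.

Suppose $\mathbb E\min(p,q)<\alpha$. We have $h(p)+h(q)\le\log2+h(\min(p,q))$. Concavity and $\alpha\le1/2$ give $\mathbb E[h(p)+h(q)]\le\log2+h(\alpha)$.

Otherwise $z=(p+q-1)_+$ has mean above $\alpha$. We have $h(p)+h(q)\le2h((1+z)/2)$, and the right side is concave and decreasing in $z$. So $\mathbb E[h(p)+h(q)]\le2h((1-\alpha)/2)$.

In both cases $\log(|A||B|)\le n\,\mathbb E[h(p)+h(q)]+2\varepsilon n$, and $\varepsilon$ is arbitrary.

For $\alpha\le1/4$ the second term of the maximum is the larger, because $\log2+h(1/4)<2h(3/8)$. Given a single family, discard its members of size $t$, which number at most $e^{nh(1/4)}$. Then apply the bound with $A=B$. The second construction attains it. ∎

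*Proof of Corollary 4.2.* Choose a finitely supported law $g$ on $\mathbb Z$ whose second moment $\sigma^2$ satisfies

$$
H(g)\ge\tfrac12\log(2\pi e\sigma^2)-\varepsilon/4,\qquad (e^\varepsilon-1)\sigma^2>\sigma+1.
$$

A Gaussian of large variance, rounded and truncated far out, will do. Let $V_n\subseteq(\operatorname{supp}g)^n$ be a type class whose type tends to $g$. It lies on a sphere about the origin, and $V$ is its rescaling.

Suppose that for infinitely many $n$, some $A\subseteq V_n$ of density above $2^{-n/2}e^{\varepsilon n}$ has no orthogonal pair. Stratify $A\times A$, with uniform populations and error $\varepsilon/4$. The count matrix determines the inner product, so the stratified rectangle has no orthogonal pair either.

The number of strata is bounded. Along a subsequence, their relative sizes and types converge to $w_j,p_j,q_j$. The limiting profile has $\mathbb Ep=\mathbb Eq=g$ and

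$$
\mathbb E[H(p)+H(q)]\ge2H(g)-\log2+\tfrac32\varepsilon\ge\log(\pi e\sigma^2)+\varepsilon. \tag{8}
$$

*Step 1: the span contains mean products of both signs.* Consider two centered real variables with finite variances and differential entropies $H_1,H_2$. Expanding Fathi's inequality shows that they have a coupling with covariance at least $H_1+H_2-\log2\pi$. Apply this after multiplying the first variable by $2\pi e^{1-H_1-H_2}$. The original variables then have a coupling with covariance at least $e^{H_1+H_2}/(2\pi e)$.

Given $(p,q)$, convolve each with the uniform law on $[-\frac12,\frac12]$. The results have differential entropies $H(p),H(q)$ and the same means $m_p,m_q$. Couple them as above, obtaining $\tilde X,\tilde Y$, and let $v$ be their expected conditional covariance. By (8) and Jensen's inequality, $v\ge e^\varepsilon\sigma^2/2$.

A covariance is at most the average of the two variances, so

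$$
-\mathbb E\,m_pm_q\le\tfrac12\mathbb E(m_p^2+m_q^2)\le\sigma^2+\tfrac1{12}-v.
$$

Hence $\mathbb E\tilde X\tilde Y\ge2v-\sigma^2-\frac1{12}$. Rounding to the nearest integers gives variables $X,Y$ that couple $p$ and $q$. It changes the mean product by at most $\sigma+\frac14$. Thus

$$
\mathbb EXY\ge(e^\varepsilon-1)\sigma^2-\sigma-\tfrac13>0.
$$

The same argument with $q$ reflected gives couplings with $\mathbb EXY<0$.

Start from the independent couplings, and if their mean product is nonzero, mix in the couplings of the opposite sign. We obtain couplings $\kappa_j$ of $p_j$ and $q_j$, positive on $\operatorname{supp}p_j\times\operatorname{supp}q_j$, with

$$
\sum_jw_j\sum_{a,b}ab\,\kappa_j(a,b)=0. \tag{9}
$$

*Step 2: there is no congruence obstruction.* Consider the integers $(a-a')(b-b')$ with $a,a'\in\operatorname{supp}p_j$, $b,b'\in\operatorname{supp}q_j$ and $w_j>0$. We claim that they generate $\mathbb Z$.

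Otherwise some prime $d$ divides all of them. In each stratum of positive weight, one of $p_j,q_j$ is then supported on a single residue class modulo $d$.

An integer-valued law of variance $s^2$ has entropy at most $\frac12\log\big(2\pi e(s^2+\frac1{12})\big)$. For a law on one residue class, translate and divide by $d\ge2$. The bound improves to $\frac12\log\big(2\pi e(s^2+\frac13)\big)-\log2$. Jensen's inequality now gives

$$
\mathbb E[H(p)+H(q)]\le\log\big(\pi e(\sigma^2+\tfrac13)\big)<\log(\pi e\sigma^2)+\varepsilon.
$$

This contradicts (8) and proves the claim.

*Step 3: an exactly orthogonal pair.* In each stratum choose a nonnegative integer matrix $M_j=nw_j\kappa_j+o(n)$ with the exact required margins. To do so, round $(1-\eta_n)nw_j\kappa_j$ down, with $\eta_n\to0$ slowly, and complete the margins. By (9), the resulting inner product is an integer of size $o(n)$.

Add $1$ to $M_j$ at $(a,b)$ and $(a',b')$, and subtract $1$ at $(a,b')$ and $(a',b)$. This preserves the margins and changes the inner product by $(a-a')(b-b')$. By Step 2, a total of $o(n)$ such moves and their inverses brings the inner product to zero. They affect only entries of order $n$, so the matrices stay nonnegative. By (2), the stratified rectangle contains an orthogonal pair, which is a contradiction.

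*The two consequences.* The normalized measure of a set is its mean density in a uniformly random rotation of $V$. This gives the upper bound in (1) of the corollary. An open cap of angular radius $\pi/4$ has no orthogonal pair and has measure $2^{-n/2+o(n)}$, which gives the lower bound.

For (2), scale $V$ to radius $1/\sqrt2$. Orthogonal pairs are then at distance one. Every color class has density at most $2^{-n/2}e^{\varepsilon n}$ in $V$, so at least $2^{n/2}e^{-\varepsilon n}$ colors are needed. ∎
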